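\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\err}{\operatorname{err}}

\title{The Intrinsic Dimension of the Clients Determines\\ the Polynomial-Time Rate of Federated Regression}
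\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for federated regression usually describe an exact empirical risk minimizer and treat heterogeneity as a cost. We ask instead what can be achieved in polynomial time. We study a two-stage sampling model in which each client's covariates lie near its own randomly embedded $k$-dimensional set, with thickness $\rho\in[0,1]$. The population as a whole is standard Gaussian in $\R^d$, and the regression function is a $\beta$-H\"older function of $r$ unknown linear features. Given $m$ clients with $n\ge2$ samples each, and $k\ge 2r+1$, we construct a polynomial-time federated estimator whose error for nonparticipating clients is
\[
\tilde\cO\Big(\big(d/(mn^2)\big)^{2\beta/(4\beta+k)}+\rho^{2\beta}+d/m\Big).
\]
Under the polynomial hardness of Learning with Errors, the first two terms cannot be improved in their dependence on $m$, $n$ and $\rho$, as long as $(mn^2)^{-2\beta/(4\beta+k)}\ge1/m$. With unlimited computation there is a faster rate that involves neither $k$ nor $\rho$. For homogeneous clients ($\rho=1$), no efficient estimator has any polynomial rate. Thus heterogeneous, low-dimensional clients make an intractable regression problem tractable, and their intrinsic dimension sets the exact exponent.
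\end{abstract}

\section{Introduction}

In federated learning, a model is trained on data held by many clients \citep{mcmahan} and is then used by other clients who took no part in training. Two-stage sampling models describe this situation: one first draws clients from a population, and then draws data from each client \citep{yuan22,hu}. \citet{cb} gave a nonparametric analysis of such a model. For a $\beta$-H\"older regression function and $m$ clients with $n$ samples each, they bound the error of least-squares ReLU networks on nonparticipating clients by
\[
\tilde\cO\big(\Delta\, m^{-2\beta/(2\beta+\bar d)}+(mn)^{-2\beta/(2\beta+\bar d)}\big).
\]
Here $\bar d$ is the intrinsic dimension of the population and $\Delta\in[0,1]$ measures heterogeneity. They also single out the intrinsic dimension $\tilde d\le\bar d$ of an individual client, which does not enter this bound. Their estimator is a global minimizer of a nonconvex loss, and they leave the optimization error open.

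This paper asks how intrinsic dimension and heterogeneity affect the error of learners that run in polynomial time. We focus on the case $\tilde d\ll\bar d$, in which each client sees a thin part of a high-dimensional population. Some structure in the regression function is then needed to avoid the curse of dimensionality. We use the multi-index model, which contains deep networks with a narrow first layer.

In this model computation is the main obstacle. For independent Gaussian covariates, even one periodic neuron is cryptographically hard to learn \citep{szb}. We show that low-dimensional clients remove the obstacle, and we determine by how much.

\paragraph{Contributions}
\begin{itemize}
\item We give a polynomial-time federated estimator with a polynomial rate, uniformly over the H\"older ball, for clients of any fixed dimension $k>0$. Two samples per client suffice. The estimator does not know the clients' shapes or their latent coordinates.
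\item We prove a matching lower bound for $k\ge2r+1$, where $r$ is the number of features. It applies to all polynomial-time estimators and rests on a worst-case lattice assumption. The optimal polynomial-time rate is
\[
(mn^2)^{-2\beta/(4\beta+k)}+\rho^{2\beta},
\]
up to a factor of at most $d^{1+o(1)}$, whenever the first term is at least $1/m$.
\item We show that the dependence on $k$ and $\rho$ is purely computational. The homogeneous case $\Delta=0$, which is the best case for the bound displayed above, is the worst case for efficient learners.
\end{itemize}

\paragraph{Organization} Section~\ref{sec:bg} collects background and Section~\ref{sec:setup} defines the model. Section~\ref{sec:concept} explains the exponent through an example. Section~\ref{sec:main} states the results and Section~\ref{sec:pf} proves them from four lemmata, whose proofs are in the appendix. Section~\ref{sec:con} discusses what remains open.

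\section{Background}\label{sec:bg}

\subsection{Notations and Definitions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\bB(u,t)$ for a closed ball, and $P_V$ for the orthogonal projection onto $V$. A function \emph{depends only on $V$} if $f(x)=f(P_Vx)$. Throughout, $\lambda=\cN(0,I_d)$ and $\|\cdot\|_\lambda$ is the norm of $L_2(\lambda)$. For $\Sigma\succeq0$, let
\[
H_\Sigma f(x)=\E f(x+\Sigma^{1/2}\xi),\qquad \xi\sim\lambda.
\]
These operators commute with derivatives and satisfy $H_\Sigma H_{\Sigma'}=H_{\Sigma+\Sigma'}$. If $f$ depends only on $V$, so does $H_\Sigma f$.

The parameters $\beta,r,k,A$ introduced below and the sub-Gaussian norm of the noise are fixed. Constants $C$, and those hidden in $\lesssim$, depend only on them unless stated otherwise. The notation $\tilde\cO$ also hides powers of $\log(mn)$.

\begin{definition}[H\"older functions]
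Let $j_0=\lceil\beta\rceil-1$. A function belongs to $\mathcal H^\beta$ if its derivative tensors of orders $0,\dots,j_0$ have operator norm at most one, and the tensor of order $j_0$ is $(\beta-j_0)$-H\"older with constant one.
\end{definition}

\subsection{Intrinsic Dimension}
Let $\bH$ be the Hilbert space of square-summable sequences. Fix $k>0$ and $A\ge2^{1+k/2}$.

\begin{definition}[Regular measures]
A probability measure $\nu$ on the unit sphere of $\bH$ is \emph{$k$-regular} if
\[
A^{-1}t^k\le\nu(\bB(u,t))\le At^k\qquad\text{for all }u\in\operatorname{supp}\nu,\ 0<t\le1.
\]
\end{definition}

It follows that $\nu(\bB(v,t))\le A(2t)^k$ for all $v\in\bH$ and $t>0$. For suitable $A$, the definition covers compact smooth $k$-dimensional submanifolds with densities bounded above and below.

It also covers fractals. Put $\gamma=2^{-1/k}$ and index an orthonormal basis of $\bH$ by the nonempty finite binary strings. The \emph{Cantor measure} is the law of
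\begin{equation}\label{eq:cantor}
u=\sqrt{1-\gamma^2}\sum_{i\ge1}\gamma^{i-1}e_{\sigma_1\dots\sigma_i},\qquad \sigma_1,\sigma_2,\ldots\text{ independent fair bits}.
\end{equation}
Two points whose strings first differ at position $i$ are at distance $\sqrt2\gamma^{i-1}$, so this measure is $k$-regular.

\subsection{Learning with Errors}
An LWE sample with secret $\bs\in\Z^D$ and modulus $Q$ is a pair $(\ba,b)$, where $\ba$ is uniform on $\Z_Q^D$ and $b=\langle\ba,\bs\rangle+e\bmod Q$. We take the errors $e$ and the coordinates of $\bs$ to be independent $\cN(0,D)$ variables rounded to the nearest integer.

\begin{assumption}[LWE]\label{as:lwe}
Fix any integer $c\ge2$, and let $Q$ be the least prime above $D^c$. No randomized polynomial-time algorithm distinguishes LWE samples from uniform pairs with advantage $1/2$ for all large $D$.
\end{assumption}

By \citet{regev} and \citet{acps}, this holds unless a polynomial-time quantum algorithm approximates the shortest independent vectors problem within a polynomial factor on all lattices. We use it only for lower bounds. As is customary, real numbers are carried to polynomially many bits and rounding is suppressed.

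\section{Problem Setup}\label{sec:setup}

A client is a pair $\theta=(\nu,G)$. Its shape $\nu$ is a random $k$-regular measure with an arbitrary law. Its embedding $G$ is an independent $d\times\infty$ matrix of standard Gaussians. The $m$ participating clients are independent draws of $\theta$, and client $i$ holds
\begin{equation}\label{eq:model}
x_{ij}=\sqrt{1-\rho^2}\,G_iu_{ij}+\rho\,\xi_{ij},\qquad y_{ij}=f_0(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n.
\end{equation}
Given the clients, the latent points $u_{ij}\sim\nu_i$ and the vectors $\xi_{ij}\sim\lambda$ are independent. The $\varepsilon_{ij}$ are i.i.d., centered, sub-Gaussian and independent of everything else. Only the pairs $(x_{ij},y_{ij})$ are observed. Each client thus follows its own Gaussian process latent variable model \citep{lawrence}.

Write $\lambda_\theta$ for the covariate law of a client. For every $\rho$, the mixture $\E\lambda_\theta$ equals $\lambda$. At $\rho=1$ the clients are homogeneous.

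At $\rho=0$ and $k\le d$, the entropic dimension $\tilde d$ of the clients, in the sense used by \citet{cb}, equals $k$. Indeed, $u\mapsto Gu$ is almost surely H\"older of every order below one on $\operatorname{supp}\nu$, by Dudley's entropy bound. In the other direction, $\E|x_{i1}-x_{i2}|^{-s}<\infty$ for all $s<k$. The proofs below do not use this identification.

\begin{assumption}\label{as:f}
$f_0(x)=g_0(U^\top x)$, where $U\in\R^{d\times r}$ has orthonormal columns and $g_0\in\mathcal H^\beta$. Both are unknown.
\end{assumption}

The excess squared loss on a nonparticipating client is $\|\hat f-f_0\|_\lambda^2$. We study
\[
\cR(\hat f)=\sup_{f_0}\E\|\hat f-f_0\|_\lambda^2,
\]
where $f_0$ ranges over the functions in Assumption~\ref{as:f}. A \emph{polynomial-time estimator} runs in time polynomial in $d,m,n$ and returns a function that can be evaluated in such time.

\section{A Proof of Concept}\label{sec:concept}

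The following heuristic suggests the rate. It is not part of the proofs. Take $f_0(x)=h^\beta\cos\langle w,x\rangle$ with $|w|=1/h$. One observation carries information about $w$ only through a rapid oscillation, which is computationally hard to exploit. Two observations from one client satisfy
\[
\E[yy'\mid x-x']\approx\tfrac12h^{2\beta}\cos\langle w,x-x'\rangle .
\]
If their latent points are at distance about $h$, this cosine varies slowly, and a weighted covariance matrix detects $w$. There are about $mn^2h^k$ such pairs, each with a signal of size $h^{2\beta}$. A spectral method should therefore need $mn^2h^{4\beta+k}\gtrsim d$. The same balance occurs in nonparametric testing \citep{ingster}.

Two steps are missing. First, at this sample size the spectral method finds $w$ only up to a constant angle, whereas prediction requires an angle of order $h$. We gain this accuracy by moving gradually to more distant pairs, requiring them to be close only in the directions found so far. Second, a lower bound must show that distant pairs and larger groups of points cannot be exploited, although they do determine $w$. We generate all of these interactions from LWE samples.

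\section{Main Results and Inference}\label{sec:main}

Let $\kappa=(2r-(k-1)_+)_+$. Note that $\kappa=0$ when $k\ge2r+1$.

\begin{theorem}[Error rate in polynomial time]\label{thm:upper}
There are a constant $C$ and a polynomial-time estimator such that, for all $m,n\ge2$, $d\ge\log^C(mn)$, $\rho\in[0,1]$, and every law of the shapes,
\[
\cR(\hat f)\le C\log^C(mn)\left[\Big(\frac d{mn^2}\Big)^{\frac{2\beta}{4\beta+(k\vee2r)}}+\rho^{2\beta}+\Big(\frac dm\Big)^{\frac{2\beta}{2\beta+\kappa}}\right].
\]
The estimator needs only $\rho$ and the fixed parameters. It uses $\cO(\log^2(mn))$ rounds and contacts each client at most once.
\end{theorem}

Call a law of shapes \emph{samplable} if the Gram matrix of a client's latent points can be drawn in polynomial time.

\begin{theorem}[Computational lower bound]\label{thm:lower}
Suppose that Assumption~\ref{as:lwe} holds and that the noise is $\cN(0,1)$. Let $m,n,\rho$ be polynomial-time computable functions of $d$ with $m\ge d$ and $mn\le d^{\cO(1)}$. Fix $\eta>0$ and a polynomial-time estimator $\hat f$. Then
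\[
\cR(\hat f)\ge d^{-\eta}\left[(mn^2)^{-\frac{2\beta}{4\beta+k}}+\rho^{2\beta}\right]\quad\text{for infinitely many }d
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] The law of the shapes is any samplable law, and $n\le m^{\beta/(2\beta+k)}$.
\item[(b)] Every shape is the Cantor measure \eqref{eq:cantor}, and $n\le m^{(2\beta+k)/(4\beta)}$.
\end{enumerate}
Moreover, suppose that $\rho\ge d^{-\cO(1)}$. Then $\cR(\hat f)\ge d^{-\eta}\rho^{2\beta}$ for infinitely many $d$, even if the vectors $\sqrt{1-\rho^2}\,G_iu_{ij}$ in \eqref{eq:model} are replaced by any array that is samplable in polynomial time and independent of the $\xi_{ij}$.
\end{theorem}

For comparison, we record what exhaustive search achieves.

\begin{proposition}[Error rate with unlimited computation]\label{prop:it}
In the setting of Theorem~\ref{thm:upper}, let $k\ge r$. For every $\rho\in[0,1]$, some estimator satisfies $\cR(\hat f)=\tilde\cO\big((mn)^{-2\beta/(2\beta+r)}+d/m\big)$.
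\end{proposition}

\paragraph{Comparison with Prior Art}
\citet{cb} allow general covariate laws on the unit cube and assume no index structure, so neither their setting nor ours contains the other. Their bounds concern exact minimizers. Theorem~\ref{thm:lower} constrains every efficient procedure, centralized or federated, including Federated Averaging on networks of polynomial size.

For independent covariates and a fixed link function, statistical-query and low-degree analyses describe the sample complexity as $d\to\infty$ \citep{damian,lm}. Hardness for rapidly oscillating links is due to \citet{szb}, building on \citet{clwe}. The case $\rho=1$ of Theorem~\ref{thm:lower} is a variant of their result. The new part of the lower bound is the treatment of dependent samples, which produces the term in $mn^2$.

Several forms of extra structure are known to help computation. \citet{bshouty} learn Boolean functions from correlated examples. \citet{collins} show that local updates on diverse linear tasks recover a shared representation. \citet{cmm} show that a random mean shift removes the dependence on the information exponent in single-index learning. By the last part of Theorem~\ref{thm:lower}, mean shifts cannot give a polynomial rate uniformly over the H\"older ball. To our knowledge, the optimal polynomial-time exponent was not previously known in a two-stage nonparametric regression model.

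Our proofs borrow several ideas. Smoothed gradient outer products are used for dimension reduction by \citet{dkktz}, who have query access, and by \citet{yuan23}. Repeatedly stretching a smoothing window is the structure-adaptive approach of \citet{hjps}. The lifting of LWE samples to Gaussian vectors follows \citet{gvv}.

\paragraph{Implications of the Main Results}
The restriction on $n$ in Theorem~\ref{thm:lower}(b) is equivalent to $(mn^2)^{-2\beta/(4\beta+k)}\ge1/m$. The two theorems therefore give the following.

\begin{corollary}\label{cor:exact}
Under the general hypotheses of Theorem~\ref{thm:lower}, let $k\ge2r+1$ and $2\le n\le m^{(2\beta+k)/(4\beta)}$. Put $\cR^*=(mn^2)^{-2\beta/(4\beta+k)}+\rho^{2\beta}$. In the worst case over laws of shapes, risk $\tilde\cO(d\,\cR^*)$ is attainable in polynomial time, and risk $\cO(d^{-\eta}\cR^*)$ is not attainable for any $\eta>0$.
\end{corollary}

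Since $m$ may be an arbitrarily large power of $d$, no polynomial factor in $d$ can buy a better exponent. For example, take $\beta=r=1$, $k=8$, $n=2$ and $\rho=0$. Up to factors polynomial in $d$ and $\log m$, exhaustive search has error $m^{-2/3}$, while the optimal polynomial-time error is $m^{-1/6}$. By part (a), this holds for every samplable law of shapes. With $n=1$, or with homogeneous clients, the data are i.i.d.\ and no polynomial rate is attainable.

The rate also depends on how the data are divided. In the range of Corollary~\ref{cor:exact} with $\rho=0$, and for a fixed total $mn$, an efficient learner prefers fewer clients with more samples each.

\section{Proof of the Main Results}\label{sec:pf}

Put $N=mn$, $\ell=\log N$ and $q=2r$. Let $C_0\ge2\beta+r+2$ be a constant, to be chosen in Section~\ref{sec:pfupper}. We write $X\lessapprox Y$ if $X\le\ell^CY$ with $C$ \emph{independent of $C_0$}. For the upper bounds we may assume that $N$ is large and $\ell^{C_0}\le d\le m$, because the zero estimator has risk at most one. We split the clients into $\cO(\ell^2)$ batches of size $m_0\asymp m/\ell^2$. Every step uses fresh batches.

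Consider one client and drop its index. Let $e_1',\dots,e_n'$ be orthonormal vectors orthogonal to $\bH$, and put $\bar u_j=\sqrt{1-\rho^2}\,u_j+\rho e_j'$. Given the latent variables $(\nu,u_1,\dots,u_n)$, the $d$ coordinates of $(x_1,\dots,x_n)$ are independent centered Gaussian vectors with covariance $(\langle\bar u_j,\bar u_{j'}\rangle)$. In particular, each single $x_j$ is independent of the latent variables. Also, given the latent variables and $x_1,\dots,x_{j-1}$,
\begin{equation}\label{eq:cond}
x_j\text{ is Gaussian with covariance }s_j^2I,\qquad s_j=\operatorname{dist}\big(\bar u_j,\operatorname{span}(\bar u_1,\dots,\bar u_{j-1})\big).
\end{equation}

For a subspace $V$, let $\err(V)=\|f_0-\E_\lambda[f_0\mid P_Vx]\|_\lambda^2$. The following oracle inequality reduces the problem to finding a good subspace of bounded dimension.

\begin{lemma}\label{lem:fit}
Let $V$ be a given subspace of dimension $p\ge r$. From two batches, in time $N^{\cO(p)}$, one can compute a subspace $V_0$ of dimension $r$ and a function $\hat f$ that depends only on $V_0$, such that $|\hat f|\le1$ and
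\[
\E\|\hat f-f_0\|_\lambda^2\lessapprox\err(V)+N^{-\frac{2\beta}{2\beta+r}}+m^{-\frac{2\beta}{2\beta+(r-k)_+}}+\frac pm .
\]
\end{lemma}

Taking $V=\R^d$ proves Proposition~\ref{prop:it}. For Theorem~\ref{thm:upper}, set
\begin{equation}\label{eq:h}
h=\max\left\{\Big(\frac d{mn^2}\Big)^{\frac1{4\beta+(k\vee q)}},\ \Big(\frac{\ell^{C_0}d}m\Big)^{\frac1{2\beta+\kappa}},\ 4\rho\right\}.
\end{equation}
Then $h^{2\beta}\ge1/m$. We may assume $h\le\ell^{-2}$, since otherwise the theorem is trivial.

In the next two subsections we fix a current estimate $\tilde f$ with $|\tilde f|\le1$, which depends only on a known $r$-dimensional subspace $V_0$. We write $g=f_0-\tilde f$.

\subsection{Estimation Error}\label{sec:probe}

We first estimate a smoothed gradient outer product of $g$ from pairs of points. The window is a symmetric matrix $S$ with
\begin{equation}\label{eq:S}
h^2I\preceq S\preceq\tau I,\qquad\operatorname{rank}(\tau I-S)\le q,\qquad\tau\le\ell^{-2}.
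\end{equation}
Let $a_0=(2A^2)^{-1/k}/4$. Let $\chi$ be the continuous piecewise linear function that equals one on $[a_0,1/2]$, vanishes outside $[a_0/2,1]$, and is linear on the two remaining intervals. Define
\[
B=S^{-1}-\tau^{-1}I,\qquad Z=\tau^{k/2}\det(I+\tau B)^{-1/2},\qquad\Omega_t=t^{-2}I+B,\qquad c_t=1-t^2/4.
\]
For two points, put $z=(x+x')/2$ and $\delta=x-x'$, and let
\[
\Psi_t(x,x')=\frac{\chi(t/\sqrt\tau)}Z\,e^{-\delta^\top B\delta/2}\;S^{1/2}\left[\frac14\Big(\frac{zz^\top}{c_t^2}-\frac I{c_t}\Big)-\big(\Omega_t\delta\delta^\top\Omega_t-\Omega_t\big)\right]S^{1/2}.
\]
This is understood to be zero when the cutoff vanishes.

Each client in a batch estimates its latent distances by $\hat t_{jj'}=|x_j-x_{j'}|/\sqrt d$ and computes
\[
X=\frac1{n(n-1)}\sum_{j\ne j'}\big(y_j-\tilde f(x_j)\big)\big(y_{j'}-\tilde f(x_{j'})\big)\Psi_{\hat t_{jj'}}(x_j,x_{j'}).
\]
The server forms the robust average
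\[
\hat M=\frac1{m_0\vartheta}\sum_{i=1}^{m_0}\psi(\vartheta X_i),\qquad\vartheta=\frac1{mh^{2\beta}},\qquad\psi(s)=\operatorname{sgn}(s)\log(1+|s|+s^2/2),
\]
where $\psi$ acts on eigenvalues.

\begin{lemma}\label{lem:probe}
Let $t=|\bar u_1-\bar u_2|$, $S_t=\Omega_t^{-1}$ and $\Xi_t=c_tI-S_t/4$. There is a weight $\varpi(t)\ge0$ with $\E\varpi(t)\gtrsim1$ such that the matrix
\[
M=\E_t\Big[\varpi(t)\,S^{1/2}\,\E_{x\sim\cN(0,\Xi_t)}\big[\nabla H_{S_t/2}g(x)\,\nabla H_{S_t/2}g(x)^\top\big]\,S^{1/2}\Big]
\]
satisfies
\[
\E\|\hat M-M\|\lessapprox h^{2\beta}+\ell^{-C_0/2}\|g\|_\lambda^2 .
\]
Whenever $\varpi(t)>0$, we have $a_0^2S/4\preceq S_t\preceq S$ and $\|\Xi_t-I\|\le\tau$.
\end{lemma}

The error bound is the same for every window satisfying \eqref{eq:S}. This is what allows us to stretch the window at no further cost.

\subsection{Approximation Error}\label{sec:refine}

Start from $\Sigma_0=h^2I$, and repeat the following for $j=0,1,\dots$.
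\begin{enumerate}
\item Let $\tau_j$ be the $(q+1)$-th smallest eigenvalue of $\Sigma_j$. If $\tau_j\ge\ell^{-2}$, stop, and return the span $V$ of eigenvectors for the $q$ smallest eigenvalues.
\item Obtain $S_j$ from $\Sigma_j$ by lowering all eigenvalues above $\tau_j$ to $\tau_j$. Then $(S_j,\tau_j)$ satisfies \eqref{eq:S}. Compute $\hat M_j$ for this window, and let $M_j$ be its target in Lemma~\ref{lem:probe}.
\item Compress $\hat M_j$ to $(S_j^{1/2}V_0)^\perp$. Let $W_j$ be the span of $S_j^{1/2}V_0$ and of eigenvectors for the $r$ largest eigenvalues of this compression. Thus $\dim W_j=q$.
\item Put $\Gamma_j=P_{W_j^\perp}S_j^{1/2}$ and $\Sigma_{j+1}=\Sigma_j+\Gamma_j^\top\Gamma_j$.
\end{enumerate}

\begin{lemma}\label{lem:refine}
For any symmetric matrices $\hat M_j$, the procedure stops after $T\lesssim\ell$ steps, and
\[
\err(V)\lessapprox h^{2\beta}+\sum_{j<T}\|\hat M_j-M_j\|.
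\]
\end{lemma}

No eigengap is assumed. The lemma controls the prediction error directly, even when some columns of $U$ cannot be recovered.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}

\begin{proof}
Start with $\tilde f_0=0$ and any $r$-dimensional $V_0$. Given $\tilde f_i$, run the procedure of Section~\ref{sec:refine}. Apply Lemma~\ref{lem:fit} to the returned subspace to get $\tilde f_{i+1}$ and a new $V_0$. Since $\dim V=2r$, this takes polynomial time.

The last three terms in Lemma~\ref{lem:fit} are $\lesssim h^{2\beta}$. This follows from \eqref{eq:h}, from $\kappa\ge(r-k)_+$, and from
\[
N^{-\frac{2\beta}{2\beta+r}}=(m^2n^2)^{-\frac{2\beta}{4\beta+q}}\le(mn^2)^{-\frac{2\beta}{4\beta+(k\vee q)}}.
\]
Each window is determined by earlier batches, so Lemma~\ref{lem:probe} applies conditionally at every step. The three lemmata give
\[
\E\|\tilde f_{i+1}-f_0\|_\lambda^2\le\ell^{C_1}\Big(h^{2\beta}+\ell^{-C_0/2}\,\E\|\tilde f_i-f_0\|_\lambda^2\Big),
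\]
where $C_1$ does not depend on $C_0$. Choose $C_0\ge2C_1+2$, so that the contraction factor is at most $1/2$. After $\lceil2\ell\rceil$ repetitions the risk is at most $2\ell^{C_1}h^{2\beta}+1/N$. Substituting \eqref{eq:h} proves the bound. Each repetition uses $\cO(\ell)$ batches, and each batch takes one round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Index all $N$ observations by $j$. We say that the covariates have a \emph{block representation} if they can be generated as follows. First draw, in polynomial time, a partition of the indices into blocks, offsets $o_j\in\R^d$, and Euclidean vectors $v_j$. Then set
\[
x_j=o_j+G_Iv_j\qquad\text{for $j$ in block $I$},
\]
where the $G_I$ are fresh independent standard Gaussian matrices. Only the Gram matrix of the $v_j$ within each block matters.

For a nonempty subset $J$ of a block, define
\[
p_J=\prob_\alpha\Big(\Big|\sum_{j\in J}\alpha_jv_j\Big|<h\Big).
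\]
Here the $\alpha_j$ are independent nonzero integers with $\prob(\alpha_j=i)=p(i)\propto i^{-2}$, and $h$ is now a free scale parameter.

\begin{lemma}\label{lem:sim}
Let $d$ be a fixed positive integer power of $D$. Let $N\le D^{\cO(1)}$ and $D^{-\cO(1)}\le h\le1$, and put $\epsilon=h^\beta D^{-2\beta-3}$. Suppose that the noise is $\cN(0,1)$ and that the covariates have a block representation with all $|v_j|\ge h$. Suppose also that, with probability $1-o(1)$,
\begin{equation}\label{eq:blocks}
\max_I|I|\le\frac1{D\epsilon}\qquad\text{and}\qquad\sum_I\ \sum_{J\subseteq I,\,|J|\ge2}(D\epsilon)^{2|J|}p_J\le\frac1D .
\end{equation}
If a polynomial-time estimator has $\cR(\hat f)\le\epsilon^2/100$ for all large $D$, then Assumption~\ref{as:lwe} is false.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=D^{c_1}$ for an integer $c_1>(4\beta+6)/\eta$. Then $\epsilon^2/100\ge2d^{-\eta}h^{2\beta}$ for large $D$. Put $h_0=(mn^2)^{-1/(4\beta+k)}$, which tends to zero. It suffices to verify the hypotheses of Lemma~\ref{lem:sim} with $h=h_0\vee\rho$ for (a) and (b), and with $h=\rho$ for the last assertion.

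If $h=\rho$, make each observation its own block, with $G_Iv_j=\rho\xi_j$ and the rest of $x_j$ as the offset. Then \eqref{eq:blocks} is immediate.

It remains to treat $h=h_0>\rho$. In this case
\begin{equation}\label{eq:small}
mn^2h^k(D\epsilon)^4\le D^{-8}.
\end{equation}
Moreover, every block with $|I|\le1/(D\epsilon)$ satisfies
\begin{equation}\label{eq:subsets}
\sum_{J\subseteq I,\,|J|\ge2}(D\epsilon)^{2|J|}\le\binom{|I|}2(D\epsilon)^4\big(1+(D\epsilon)^2\big)^{|I|}\le3\binom{|I|}2(D\epsilon)^4 .
\end{equation}

\emph{Case (a).} Make each client a block, with $v_j=\sqrt{1-\rho^2}\,u_j$ and $o_j=\rho\xi_j$. The restriction on $n$ is equivalent to $nh^\beta\le1$, which gives the size condition. Now condition on $\nu$, on $\alpha$, and on all but one of the $u_j$ with $j\in J$. The event defining $p_J$ confines the remaining point to a ball of radius $2h$. Hence $\E p_J\le A(4h)^k$. The second condition in \eqref{eq:blocks} follows from \eqref{eq:small}, \eqref{eq:subsets} and Markov's inequality.

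\emph{Case (b).} Let $i_0$ be the largest integer with $\gamma^{i_0-1}\ge2h$. Within each client, group the observations by their first $i_0$ bits. Let $v_j$ be $\sqrt{1-\rho^2}$ times the part of the series \eqref{eq:cantor} with $i\ge i_0$, and let $o_j$ be the rest of $x_j$. Then $|v_j|\ge h$. Different blocks use disjoint columns of the embedding, and the offsets use none of these columns. So this is a block representation.

An observation falls in a given block of its client with probability $2^{-i_0}<(2h)^k$. By the Chernoff bound, all blocks have size at most $6n(2h)^k+D$ with probability $1-o(1)$. The restriction on $n$ says that $mh^{2\beta}\ge1$. Therefore
\[
nh^{k+\beta}=h^{k/2}(mh^{2\beta})^{-1/2}\le1,
\]
which gives the size condition. Finally, $\E\sum_I\binom{|I|}2\le mn^2(2h)^k$. Using $p_J\le1$, the second condition again follows from \eqref{eq:small}, \eqref{eq:subsets} and Markov's inequality.
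\end{proof}

\section{Discussions and Conclusion}\label{sec:con}

In the model studied here, the dimension of an individual client controls how well an efficient learner can serve clients it has never seen. Low dimension supplies close pairs within a client. These pairs can be used in polynomial time, and under LWE nothing else in the data improves the worst-case exponent.

Several questions remain. Our bounds identify the exponents of $m$, $n$ and $\rho$, but not the optimal power of $d$. We do not claim that Theorem~\ref{thm:upper} is sharp for $k<2r+1$, or for $n$ beyond the range of Corollary~\ref{cor:exact}. For $n>m^{\beta/(2\beta+k)}$, some shapes may be easier than the Cantor measure. The proofs also rely on the Gaussian embedding. Finally, our estimator is not Federated Averaging, and it would be useful to know whether local gradient steps on a deep network attain the same rate.

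\appendix

\section{Proofs from Section~\ref{sec:pf}}

\subsection{Proof of Lemma~\ref{lem:fit}}

\begin{proof}
\emph{A fixed set of features.} Let $F\in\R^{d\times r}$ have orthonormal columns, and put
\[
g_F(v)=\E_\lambda[f_0(x)\mid F^\top x=v]=\E f_0\big(Fv+(I-FF^\top)\xi\big).
\]
Then $g_F\in\mathcal H^\beta$. Let $K$ be a bounded kernel on the unit ball of $\R^r$ that reproduces polynomials of degree below $\beta$. Put $K_b=b^{-r}K(\cdot/b)$ with
\[
b=N^{-1/(2\beta+r)}\vee m^{-1/(2\beta+(r-k)_+)}.
\]
Let $\varphi$ be the standard Gaussian density on $\R^r$. For $|v|\le C\sqrt\ell$, let $\hat g_F(v)$ be the average over the first batch of
\[
Y_{ij}=y_{ij}K_b(v-F^\top x_{ij})/\varphi(F^\top x_{ij}).
\]
Outside this ball, whose complement has Gaussian mass at most $1/N$, set $\hat g_F=0$. Inside it, the mean is $K_b*g_F(v)=g_F(v)+\cO(b^\beta)$.

Since $b\sqrt\ell\le1$, the density $\varphi$ is comparable to $\varphi(v)$ on $\bB(v,b)$. Integrating out the noise and using \eqref{eq:cond} gives
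\[
\E Y_{i1}^2\lesssim\frac{b^{-r}}{\varphi(v)},\qquad|\E Y_{i1}Y_{i2}|\lesssim\frac{\E(s_2\vee b)^{-r}}{\varphi(v)}.
\]
We have $s_2^2\ge1-\langle u_1,u_2\rangle^2\ge\frac12\min_\pm|u_1\pm u_2|^2$. Thus $\prob(s_2\le t)\lesssim t^k$, and a dyadic sum gives $\E(s_2\vee b)^{-r}\lesssim\ell b^{-(r-k)_+}$. The clients are independent, so
\[
\E\int(\hat g_F-g_F)^2\varphi\lessapprox b^{2\beta}+\frac{b^{-r}}N+\frac{b^{-(r-k)_+}}m\lesssim b^{2\beta}.
\]
We clip $\hat g_F$ to $[-1,1]$, which can only reduce this error.

\emph{Choosing the features.} Choose $F_0$ whose range lies in $V$ and contains the range of $P_VU$. Then $\E_\lambda[f_0\mid P_Vx]=g_{F_0}(F_0^\top x)$. Take an $N^{-1/(\beta\wedge1)}$-net of the orthonormal $r$-frames in $V$, of size $N^{\cO(p)}$. For the net point $F$ nearest to $F_0$,
\[
\|f_0-g_F(F^\top\cdot)\|_\lambda\le\|f_0-g_{F_0}(F^\top\cdot)\|_\lambda\le\sqrt{\err(V)}+\cO(1/N).
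\]

Select among the candidates $\hat g_F(F^\top\cdot)$ by least squares, using one observation from each client of the second batch. These observations are i.i.d. For a candidate $f$, the excess loss $\zeta_f=(f_0-f)^2+2\varepsilon(f_0-f)$ has mean $\|f-f_0\|_\lambda^2$ and satisfies $\E|\zeta_f|^i\le i!\,C^i\E\zeta_f$ for $i\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$, all empirical means are within $\frac12\E\zeta_f+C(s+p\ell)/m_0$ of their expectations. On that event, the selected candidate has error at most three times the smallest error plus $C(s+p\ell)/m_0$. Integrating over $s$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
The matrix $B$ has rank at most $q$, and the eigenvalues of $I+\tau B$ lie in $[1,\tau/h^2]$. Hence
\begin{equation}\label{eq:Z}
Z\ge\tau^{k/2}(h^2/\tau)^{q/2}\ge h^{k\vee q}.
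\end{equation}

\emph{Step 1: the mean at the true distance.} Given $t$, the vectors $z\sim\cN(0,c_tI)$ and $\delta\sim\cN(0,t^2I)$ formed from $(x_1,x_2)$ are independent. Multiplying the density of $\delta$ by $e^{-\delta^\top B\delta/2}$ gives $\det(I+t^2B)^{-1/2}$ times the density of $\cN(0,S_t)$. Set
\[
\varpi(t)=Z^{-1}\chi(t/\sqrt\tau)\det(I+t^2B)^{-1/2}\ge\tau^{-k/2}\chi(t/\sqrt\tau).
\]
The stated bounds on $S_t$ and $\Xi_t$ follow from $a_0\sqrt\tau/2\le t\le\sqrt\tau$.

By regularity, $t_0=|u_1-u_2|$ lies in $(a_0\sqrt\tau,\sqrt\tau/4]$ with probability at least $(\sqrt\tau/4)^k/(2A)$. We have $t^2=t_0^2+\rho^2(2-t_0^2)$ and $\rho\le\sqrt\tau/4$. So $\chi(t/\sqrt\tau)=1$ on this event, and $\E\varpi(t)\gtrsim1$.

Suppose first that $g$ is smooth, and put $\Phi(z,\delta)=g(z+\delta/2)g(z-\delta/2)$. Under the reweighted law, Gaussian integration by parts shows that the expectation of $\Phi$ times the square bracket in $\Psi_t$ is
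\[
\E\big[\tfrac14\nabla_z^2\Phi-\nabla_\delta^2\Phi\big]=\tfrac12\E\big[\nabla g(x_1)\nabla g(x_2)^\top+\nabla g(x_2)\nabla g(x_1)^\top\big].
\]
Under the same law, $(x_1,x_2)$ is distributed as $(x+\zeta_1,x+\zeta_2)$, where $x\sim\cN(0,\Xi_t)$ and $\zeta_1,\zeta_2\sim\cN(0,S_t/2)$ are independent. Consequently,
\begin{equation}\label{eq:mean}
\E[g(x_1)g(x_2)\Psi_t(x_1,x_2)]=M.
\end{equation}
This extends to bounded measurable $g$ by mollification and dominated convergence.

\emph{Step 2: an envelope.} Fix a unit vector $v$. Call a pair \emph{good} if
\[
|\hat t/t-1|\le C_2\sqrt{\ell/d},\quad|z|\le C_2\sqrt d,\quad|z^\top S^{1/2}v|\le C_2\sqrt\ell,\quad|\delta^\top S^{1/2}v|\le C_2t\sqrt{\tau\ell}.
\]
A large $C_2$ makes the failure probability smaller than any prescribed power of $1/N$. Also, $\sup_s\|\Psi_s\|\le N^C(1+|z|^2+|\delta|^2)$, with $C$ independent of $C_2$. By the Cauchy--Schwarz inequality, pairs that are not good therefore contribute at most $N^{-3}$ to each expectation below.

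Define
\[
\omega=Z^{-1}\mathbf 1\{a_0\sqrt\tau/4\le t\le2\sqrt\tau\}\,e^{-\delta^\top B\delta/4}.
\]
We claim that for a good pair, and for (almost) every $s$ between $t$ and $\hat t$,
\begin{equation}\label{eq:env}
|\Psi_sv|\lessapprox\sqrt d\,\omega,\qquad|s\,\partial_s(v^\top\Psi_sv)|\lessapprox\omega.
\end{equation}
Both left sides vanish unless $s\in[a_0\sqrt\tau/2,\sqrt\tau]$, and then the indicator in $\omega$ equals one. For such $s$, write
\[
S^{1/2}\Omega_s\delta=s^{-2}S^{1/2}\delta+S^{1/2}B\delta .
\]
The first vector has norm $\lesssim\sqrt d$, and its inner product with $v$ is $\lesssim\sqrt\ell$ in absolute value. The second has squared norm at most $\delta^\top B\delta$, because $BSB\preceq B$. Such factors are absorbed by half of the exponential weight. Furthermore, $\|S^{1/2}\Omega_sS^{1/2}\|\lesssim1$, and the terms in $z$ are bounded directly by goodness. Applying $s\partial_s$ to $s^{-2}$, $c_s^{-1}$ or $\chi(s/\sqrt\tau)$ preserves their bounds up to constants. This proves \eqref{eq:env}.

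\emph{Step 3: counting pairs and triples.} Write $\omega_{jj'}$ for the envelope of a pair. We show that
\begin{equation}\label{eq:count}
\E[\omega_{12}\mid x_1]\lesssim1,\qquad\E[\omega_{13}\mid\nu,u_1,u_2,x_1,x_2]\lesssim\ell h^{-\kappa}.
\end{equation}
Suppose that $\delta$ is Gaussian with any mean and with covariance $s^2I$, where $s\le2\sqrt\tau$. Completing the square, and then comparing the at most $q$ nontrivial eigenvalues, gives
\begin{equation}\label{eq:det}
Z^{-1}\E e^{-\delta^\top B\delta/4}\le Z^{-1}\det(I+s^2B/2)^{-1/2}\lesssim\tau^{-k/2}\Big(\frac{\sqrt\tau}{s\vee h}\Big)^q .
\end{equation}

For the first bound in \eqref{eq:count}, apply this with $s=s_2=t\sqrt{1-t^2/4}$. On the event in $\omega_{12}$ we have $s_2\asymp\sqrt\tau$. This event has probability $\lesssim\tau^{k/2}$ and is independent of $x_1$.

For the second bound, apply \eqref{eq:det} with $s=s_3\le|\bar u_3-\bar u_1|$. Note that $s_3\ge\frac12\operatorname{dist}(u_3,\operatorname{span}(u_1,u_2))$. Suppose that $|\bar u_3-\bar u_1|\le2\sqrt\tau$ and $s_3\le y\le2\sqrt\tau$. Then $u_3$ is within $4\sqrt\tau$ of $u_1$, and within $4y$ of the great circle through $u_1$ and $u_2$. This region is covered by $\cO(\sqrt\tau/y)$ balls of radius $5y$. Its $\nu$-mass is therefore
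\[
\lesssim\min\{\tau^{k/2},\sqrt\tau\,y^{k-1}\}\lesssim\tau^{k/2}(y/\sqrt\tau)^{(k-1)_+}.
\]
Summing over dyadic $y$ between $h$ and $2\sqrt\tau$ bounds the conditional expectation by a constant times $\sum_y(\sqrt\tau/y)^{q-(k-1)_+}\lesssim\ell h^{-\kappa}$.

\emph{Step 4: the bias.} Write $g_j=g(x_j)$. The noise is centered and independent, so $\E X=\E[g_1g_2\Psi_{\hat t}]$. By \eqref{eq:mean}, \eqref{eq:env} and \eqref{eq:count},
\[
|v^\top(\E X-M)v|\lessapprox d^{-1/2}\E[|g_1g_2|\omega_{12}]+N^{-3}\lesssim d^{-1/2}\|g\|_\lambda^2+N^{-3}.
\]
Here we used $2|g_1g_2|\le g_1^2+g_2^2$. The bound is uniform in $v$, so it holds for $\|\E X-M\|$.

\emph{Step 5: the second moment.} Expand $|Xv|^2$, integrate out the noise, and group the terms according to whether the two pairs share two, one or no indices. Since $|g|\le2$,
\[
\E|Xv|^2\lessapprox d\Big(n^{-2}\E\omega_{12}^2+\E[|g_2g_3|\omega_{12}\omega_{13}]+\E[|g_1g_3|\omega_{12}\omega_{34}]\Big)+N^{-3}.
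\]
The first expectation is at most $Z^{-1}\E\omega_{12}\lesssim h^{-(k\vee q)}$, by \eqref{eq:Z}. By symmetry, the second is at most $\E[g_2^2\omega_{12}\omega_{13}]$. For the third, the pairs $(u_j,\xi_j)$ are i.i.d.\ given $\theta$, so Jensen's inequality gives
\[
\E[|g_1g_3|\omega_{12}\omega_{34}]=\E\big(\E[|g_1|\omega_{12}\mid\theta]\big)^2\le\E\big[g_1^2\,\E[\omega_{12}\mid\theta,u_1,\xi_1]^2\big]=\E[g_1^2\omega_{12}\omega_{13}].
\]
In each of the last two cases, apply the second bound in \eqref{eq:count} and then the first. We obtain
\[
\|\E X^2\|\lessapprox d\big(n^{-2}h^{-(k\vee q)}+h^{-\kappa}\|g\|_\lambda^2\big).
\]

Finally, Lemma~\ref{lem:minsker} and \eqref{eq:h} give
\[
\E\|\hat M-\E X\|\lessapprox\frac1{m\vartheta}+\vartheta\|\E X^2\|\lessapprox h^{2\beta}+\ell^{-C_0}\|g\|_\lambda^2 .
\]
Adding the bias and using $d\ge\ell^{C_0}$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}

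\begin{proof}
\emph{Step 1: termination.} For $\Sigma\succ0$, let $\Pi(\Sigma)$ be the product of its $q+1$ smallest eigenvalues. This is monotone in $\Sigma$, and $\Pi(S_j)=\Pi(\Sigma_j)$. Also, $1/\Pi(\Sigma)$ is the norm of the $(q+1)$-th exterior power of $\Sigma^{-1}$. Submultiplicativity of this norm gives $\Pi(S^{1/2}YS^{1/2})\ge\Pi(S)\Pi(Y)$.

Now $\Sigma_{j+1}\succeq S_j^{1/2}(I+P_{W_j^\perp})S_j^{1/2}$, and $\Pi(I+P_{W_j^\perp})=2$ because $\dim W_j=q$. So $\Pi(\Sigma_j)$ at least doubles at every step. It starts at $h^{2(q+1)}$ and stays below one until the procedure stops. Hence $T\lesssim\ell$. In particular,
\[
\|\Sigma_j\|\le h^2+T\ell^{-2}\lesssim1/\ell\qquad\text{for all }j\le T.
\]

\emph{Step 2: the added directions have small gradients.} Put $p=\lceil\beta\rceil$ and $\cE=1/N+\sum_{j<T}\|\hat M_j-M_j\|$. Every smoothed gradient of $\tilde f$ lies in $V_0$. So the compression of $M_j$ to $(S_j^{1/2}V_0)^\perp$ is unchanged when $g$ is replaced by $f_0$. This compression is positive semidefinite and has rank at most $r$.

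By Weyl's inequality, $P_{W_j^\perp}\hat M_jP_{W_j^\perp}\preceq\cE I$. Therefore $P_{W_j^\perp}M_jP_{W_j^\perp}$ has norm at most $2\cE$ and trace at most $2r\cE$. Since $\E\varpi(t)\gtrsim1$, there is a $t$ with $\varpi(t)>0$ such that
\[
\E_{x\sim\cN(0,\Xi_t)}|\Gamma_j\nabla H_{S_t/2}f_0(x)|^2\lesssim\cE .
\]
Here $S_t$ and $\Xi_t$ are those of the window $S_j$. The integrand is a function of $U^\top x$. It is bounded by $N^C$, because $|f_0|\le1$ and $S_t\succeq a_0^2h^2I/4$.

Let $S_j\preceq\Sigma\preceq p\Sigma_T$. Write $H_\Sigma=H_{\Sigma-S_t/2}H_{S_t/2}$. Jensen's inequality and Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:grad}
\|\Gamma_j\nabla H_\Sigma f_0\|_\lambda^2\le\E_{x\sim\cN(0,I+\Sigma-S_t/2)}|\Gamma_j\nabla H_{S_t/2}f_0(x)|^2\lesssim\cE .
\end{equation}

\emph{Step 3: the smoothing error stays small.} Define
\[
R_j=(I-H_{\Sigma_j})^pf_0=\sum_{i=0}^p(-1)^i\binom piH_{i\Sigma_j}f_0 .
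\]
The operator $(I-H_{h^2I})^p$ annihilates polynomials of degree below $2p$. The Taylor remainder of $f_0$ about $x$, evaluated at $x'$, is at most $|U^\top(x'-x)|^\beta$. Hence $\|R_0\|_\infty\lesssim h^\beta$.

Fix $j<T$ and $1\le i\le p$, and put $f=H_{i\Sigma_j}f_0$. Then
\[
H_{i\Sigma_{j+1}}f_0(x)-f(x)=\sqrt i\int_0^1\E\big[\xi^\top\Gamma_j\nabla f(x+s\sqrt i\,\Gamma_j^\top\xi)\big]\,ds .
\]
The vector $\Gamma_j\nabla f$ takes values in the range of $\Gamma_jU$, which has dimension at most $r$. So the leading factor $\xi$ may be replaced by its projection onto this range. By the Cauchy--Schwarz inequality, the square of the right side is at most
\[
ir\int_0^1\E\big|\Gamma_j\nabla f(x+s\sqrt i\,\Gamma_j^\top\xi)\big|^2ds .
\]
By Lemma~\ref{lem:compare} and \eqref{eq:grad}, the $\lambda$-integral of this expression is $\lesssim\cE$. Thus $\|R_{j+1}-R_j\|_\lambda\lesssim\sqrt\cE$, and
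\[
\|R_T\|_\lambda^2\lesssim h^{2\beta}+\ell^2\cE.
\]

\emph{Step 4: conclusion.} The function $\bar f=f_0-R_T$ is a fixed linear combination of the $H_{i\Sigma_T}f_0$ with $1\le i\le p$. So \eqref{eq:grad} gives $\|\Gamma_j\nabla\bar f\|_\lambda^2\lesssim\cE$ for every $j<T$. At termination,
\[
\sum_{j<T}\Gamma_j^\top\Gamma_j=\Sigma_T-h^2I\succeq\tfrac12\ell^{-2}P_{V^\perp}.
\]
The Gaussian Poincar\'e inequality on $V^\perp$ now yields
\[
\|\bar f-\E_\lambda[\bar f\mid P_Vx]\|_\lambda^2\le\|P_{V^\perp}\nabla\bar f\|_\lambda^2\lesssim\ell^3\cE .
\]
Together with Step 3, this gives $\err(V)\lesssim h^{2\beta}+\ell^3\cE$. Since $1/N\le h^{2\beta}$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sim}}

\begin{proof}
Choose the exponent in Assumption~\ref{as:lwe} so large that $ND^3/Q=o(\epsilon)$. Except with exponentially small probability, $1\le|\bs|\le2D$ and all the polynomially many errors used below satisfy $|e|\le D$. Put
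\[
\Lambda=h/\sqrt D,\qquad w=(2\pi\bs/\Lambda,0)\in\R^d,\qquad f_0(x)=\epsilon\cos\langle w,x\rangle .
\]
For large $D$ we have $2\pi\sqrt D/h\le|w|\le D^2/h$. Thus $2\epsilon|w|^\beta\le1$, and $f_0$ satisfies Assumption~\ref{as:f}. We simulate data with this regression function without knowing $\bs$.

\emph{Step 1: planting one oscillation.} Let $o\in\R^d$ and $\sigma\ge h$. Given a sample $(\ba,b)$, draw $\zeta$ uniformly from $[0,1)^D$. Then draw $z$ from $\cN(o,\sigma^2I)$, conditioned on its first $D$ coordinates being $\Lambda(\ba+\zeta)/Q$ modulo $\Lambda$. This only requires one-dimensional discrete and continuous Gaussians.

The prescribed residue is uniform. Since $\sigma/\Lambda\ge\sqrt D$, Poisson summation shows that the residue of an unconditioned Gaussian is within $e^{-D}$ of uniform in total variation. So the law of $z$ is within $e^{-D}$ of $\cN(o,\sigma^2I)$. For an LWE sample, we also have
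\begin{equation}\label{eq:phase}
\langle w,z\rangle\equiv\frac{2\pi\langle\bs,\ba+\zeta\rangle}Q\equiv\frac{2\pi b}Q+\cO(D^2/Q)\pmod{2\pi}.
\end{equation}

Fix a sign. Accept $z$ with probability $\frac12(1\pm\cos(2\pi b/Q))$, making at most $D$ attempts with fresh samples. The result is within $\cO(D^3/Q)$ in total variation of the law whose density with respect to $\cN(o,\sigma^2I)$ is proportional to $1\pm\cos\langle w,z\rangle$. The normalizing constant differs from one by at most $e^{-\sigma^2|w|^2/2}\le e^{-D}$.

\emph{Step 2: expanding the likelihood of a block.} Let $\varphi$ be the standard normal density, and define
\[
\mu(y)=\frac1{2\pi}\int_0^{2\pi}\varphi(y-\epsilon\cos t)\,dt,\qquad\frac{\varphi(y-\epsilon\cos t)}{\mu(y)}=\sum_{i\in\Z}c_i(y)e^{\sqrt{-1}\,it}.
\]
The coefficients are real, with $c_0=1$ and $c_{-i}=c_i$. The ratio has $\mu$-integral one for every $t$, so $\E_\mu c_i=0$ for $i\ne0$. Its second derivative in $t$ is bounded by $C\epsilon(1+|y|)e^{3\epsilon|y|}$. Two integrations by parts therefore give, with $\bar\epsilon=C\epsilon\sqrt D\le D\epsilon$,
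\begin{equation}\label{eq:coef}
\sup_{|y|\le\sqrt D}|c_i(y)|\le\bar\epsilon\,p(i),\qquad\|c_i\|_{L_2(\mu)}\le\bar\epsilon\,p(i)\qquad(i\ne0).
\end{equation}

Condition on the partition, the offsets and the vectors $v_j$, and assume \eqref{eq:blocks}. The blocks are then independent. Fix a block $I$. Let $P_0$ be the law under which its covariates have their true distribution, while its responses are independent draws from $\mu$. The true law of the block has $P_0$-density
\[
\cL=\sum_{\alpha\in\Z^I}c_\alpha(y)\cos\langle w,z_\alpha\rangle,\qquad c_\alpha(y)=\prod_{j\in I}c_{\alpha_j}(y_j),\qquad z_\alpha=\sum_{j\in I}\alpha_jx_j .
\]
Under $P_0$, the vector $z_\alpha$ is Gaussian with known mean and with covariance $|v_\alpha|^2I$, where $v_\alpha=\sum_j\alpha_jv_j$.

Call $\alpha\ne0$ \emph{short} if $|v_\alpha|<h$, and let $\cL_{\rm short}$ be the sum of the short terms. Since $|v_j|\ge h$, every short $\alpha$ has at least two nonzero entries. Terms with different supports are orthogonal under $P_0$, because $\E_\mu c_i=0$ for $i\neq0$. By Minkowski's inequality and \eqref{eq:coef}, the short terms with support $J$ have total $L_2(P_0)$-norm at most $\bar\epsilon^{|J|}p_J$. Hence
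\begin{equation}\label{eq:short}
\E_{P_0}\cL_{\rm short}^2\le\sum_{J\subseteq I,\,|J|\ge2}(D\epsilon)^{2|J|}p_J .
\end{equation}

\emph{Step 3: generating all the other terms.} Draw the responses of the block independently from $\mu$. Call them \emph{typical} if all have absolute value at most $\sqrt D$. For typical responses, \eqref{eq:blocks} and \eqref{eq:coef} imply
\[
\sum_{\alpha\ne0}|c_\alpha(y)|\le(1+\bar\epsilon)^{|I|}-1\le\tfrac12,\qquad\text{and so}\qquad\cL\ge\tfrac12 .
\]
In that case, select each $\alpha\ne0$ with probability $|c_\alpha(y)|$, and select nothing with the remaining probability. These weights are products, so one can draw the first nonzero position and then the remaining entries in polynomial time. By \eqref{eq:coef}, truncating the entries at a large polynomial has negligible effect.

If the selected $\alpha$ is not short, draw $z_\alpha$ by Step 1, using the sign of $c_\alpha(y)$. Then draw the covariates from their Gaussian conditional law given $z_\alpha$. In all other cases, including atypical responses, draw the covariates from their law under $P_0$.

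Up to the sampling error of Step 1, the simulated block has a $P_0$-density $\cL'$ satisfying
\[
\cL'=\cL-\cL_{\rm short}+\cO(e^{-D})\qquad\text{for typical responses}.
\]
Atypical responses have probability at most $|I|e^{-D/3}$ under both laws. Using $\cL\ge1/2$ for typical responses, we get
\[
\E_{P_0}\big(\sqrt\cL-\sqrt{\cL'}\big)^2\lesssim\E_{P_0}\cL_{\rm short}^2+|I|e^{-D/3}.
\]
Squared Hellinger distance is subadditive over independent blocks. By \eqref{eq:short} and \eqref{eq:blocks}, the sum over all blocks is $o(1)$. The sampling errors add up to $\cO(ND^3/Q)=o(1)$. Thus, given LWE samples, the entire simulated data set is within $o(1)$ of the true law in total variation. The simulation aborts if a block is too large or if all attempts in Step 1 fail, so it runs in polynomial time on every input.

\emph{Step 4: the distinguisher.} Run the estimator on the simulated data, and clip its output to $[-1,1]$. Use $\lceil D/\epsilon^2\rceil$ fresh samples to generate pairs $(z,b)$ as in Step 1, with $o=0$, $\sigma=1$ and no rejection. Answer ``LWE'' if and only if the simulation did not abort and the average of $\hat f(z)\cos(2\pi b/Q)$ exceeds $\epsilon/8$.

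For LWE samples, Markov's inequality gives $\|\hat f-f_0\|_\lambda\le\epsilon/4$ with probability at least $0.84-o(1)$. On that event, \eqref{eq:phase} shows that each term has mean at least
\[
\epsilon\,\E_\lambda\cos^2\langle w,x\rangle-\epsilon/4-o(\epsilon)\ge\epsilon/4-o(\epsilon).
\]
For uniform samples, $b$ is uniform and independent of $(z,\hat f)$, so the mean is zero. By Hoeffding's inequality, the test has advantage at least $0.84-o(1)$. This contradicts Assumption~\ref{as:lwe}.
\end{proof}

\section{Auxiliary Results}

\subsection{Supporting Results From the Literature}

\begin{lemma}[{\citealp[Theorem 3.1]{minsker}}]\label{lem:minsker}
Let $X_1,\dots,X_{m_0}$ be independent copies of a symmetric random $d\times d$ matrix $X$ with finite second moments. Let $\psi$ be as in Section~\ref{sec:probe}. For all $\vartheta,s>0$,
\[
\prob\left(\Big\|\frac1{m_0\vartheta}\sum_{i=1}^{m_0}\psi(\vartheta X_i)-\E X\Big\|\ge\frac\vartheta2\|\E X^2\|+\frac s{m_0\vartheta}\right)\le2de^{-s}.
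\]
\end{lemma}

\subsection{An Additional Lemma}

\begin{lemma}\label{lem:compare}
Fix a constant $C'$. Let $\Phi:\R^d\to[0,N^{C'}]$ be a function of $U^\top x$, and let $\Xi,\Xi'$ be covariance matrices within $C'/\ell$ of $I$ in operator norm. Then, for large $N$,
\[
\E_{\cN(0,\Xi)}\Phi\lesssim\E_{\cN(0,\Xi')}\Phi+1/N,
\]
with a constant depending only on $r$ and $C'$.
\end{lemma}

\begin{proof}
The two laws of $v=U^\top x$ are centered Gaussians on $\R^r$. The logarithm of their density ratio is $\cO((1+|v|^2)/\ell)$, which is bounded on $\{|v|^2\le C''\ell\}$. For large enough $C''$, the complement has probability at most $N^{-C'-1}$.
\end{proof}

\end{document}
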